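\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\CV}{\mathtt{CV}}
\newcommand{\RV}{\mathtt{RV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{{\alpha\beta}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\sgn}{sgn}

\title{The null distribution of the RV coefficient to all orders,\\ uniformly in the spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bavaud computed the first four moments of the RV coefficient between two configurations of $n$ weighted objects, when one configuration is rotated according to the Haar measure. We pass from these moments to the whole null distribution. An exact series for the characteristic function, cut after the term of index $R$, gives an explicit signed combination of weighted chi-square laws. It has exactly the first $R$ null moments, and its total variation distance to the null law is $O(n^{-m})$, where $m=\lfloor R/2\rfloor+1$. The constant does not depend on the weights, the ranks or the eigenvalues. With four moments the error is $O(n^{-3})$.

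The uniformity comes from centering each spectrum at a trimmed mean. The rate $n^{-m}$ is the exact worst-case order, and it is attained if and only if at least $4m$ eigenvalues are trimmed. We deduce significance tests with a uniform level error of any prescribed polynomial order. We also show that the skewness and kurtosis of the RV coefficient determine the order of its distance to normality, up to $O(1/n)$.
\end{abstract}

\section{Introduction}

The RV coefficient \citep{Esc} compares two multivariate descriptions of the same $n$ objects. \citet{Bav} proposed to assess it by \emph{invariant orthogonal integration}, a random rotation that respects unequal object weights. His main theorem expresses the first four null moments through the eigenvalues of the two kernels. He used them in a Cornish--Fisher test, without an error bound, and left the null distribution open. The present paper gives approximations of that distribution which reproduce any prescribed number of moments exactly, and which are accurate to any prescribed power of $1/n$, for all events and all pairs of configurations at once. The main results, Theorem~\ref{main} and Corollaries~\ref{test} and~\ref{normal}, are stated in section~\ref{secmain}.

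Formulas for single moments of any order are known, through zonal polynomials \citep{Jam} or Weingarten functions \citep{CS,Bav}. Earlier results on the distribution each concern a particular regime. When both kernels are projections, the statistic is Pillai's trace. It has chi-square expansions for fixed ranks \citep{Mui,Fuj}, and Gaussian expansions and error bounds when the dimension is proportional to $n$ \citep{WFU,LU}. A $p\times q$ block of a Haar matrix is close to Gaussian in total variation when $pq=o(n)$ \citep{JM,Ste}, which covers kernels of small rank. For spectra with limiting distributions the fluctuations are Gaussian \citep{MP}; see \citet{CN} for recent $1/n$ expansions of products of traces. Under sampling from a fixed population, weighted chi-square limits go back to \citet{RCR}, and \citet{Ede} justifies the use of empirical eigenvalues for generalized distance covariances. We know of no earlier bound that holds across all spectra, even at order $1/n$.

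There are two obstacles to such a bound. First, the statistic involves all the entries of the Haar matrix, whose joint law is singular with respect to the Gaussian law. Second, the statistic may have an unbounded density, as happens for two univariate configurations. In approximation theorems for quadratic forms, this second case is usually excluded by bounding several eigenvalues from below \citep[see e.g.][]{GZ}. We make no such assumption. We use instead the freedom to subtract a constant from each spectrum. This only translates the null law, but it changes the chi-square approximation. Subtracting the mean leaves a worst-case error of at least $cn^{-1/4}$, however many terms are used. Subtracting a \emph{trimmed} mean (section~\ref{sectrim}) gives the optimal rate.

The proof interpolates between a Gaussian matrix and a Haar matrix (section~\ref{secint}). The resulting series is of the Laguerre type familiar for Gaussian quadratic forms \citep{KJB}. Its remainder is handled by iterating the integration by parts that underlies Stein's method on the orthogonal group \citep{Mec08,CM}; higher-order Stein kernels \citep{Fat} rest on a related idea. The main new step is a count, in sections~\ref{secgraph} and~\ref{seclow}, showing that each iteration gains a power of $n$, even at polynomially large frequencies. Independent plane rotations control the remaining frequencies (section~\ref{sechigh}).

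\section{Kernels, trimmed spectra and correction polynomials}

\subsection{The RV coefficient under invariant orthogonal integration}

We use the setting of \citet{Bav}. The objects have positive weights $\mathbf f$ with sum one. A Euclidean configuration is encoded by its \emph{standard kernel}, a positive semi-definite $n\times n$ matrix $\mathbf K$ with $\mathbf K\sqrt{\mathbf f}=0$. Put $d=n-1$. Let $\lambda,\mu\in\mathbb R^d$ be the spectra of two standard kernels $\mathbf K,\mathbf K'$ on the orthogonal complement of $\sqrt{\mathbf f}$; any non-negative vectors can occur. Define
\[
\CV=\Tr(\mathbf K\mathbf K'),\qquad \RV=\frac{\CV}{\|\lambda\|\,\|\mu\|},
\]
where $\|\cdot\|$ is the Euclidean or Frobenius norm. Under the null hypothesis,
\[
\CV=\sum_{\alpha,\beta=1}^d\lambda_\alpha\mu_\beta T_\ab^2
\]
in law, with $T$ Haar distributed on $\mathbb O_d$. Let $\bar\lambda,\bar\mu$ be the means of the spectra and $\CV_c=\CV-\E(\CV)$. By Theorem~1 of \citet{Bav},
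\begin{equation}\label{var}
\E(\CV)=d\,\bar\lambda\bar\mu,\qquad
\E(\CV_c^2)=\frac{2\,\|\lambda-\bar\lambda\one\|^2\,\|\mu-\bar\mu\one\|^2}{(d-1)(d+2)} .
\end{equation}
The matrix $(T_\ab^2)$ is doubly stochastic, so $\CV_c$ is unchanged when a constant is added to $\lambda$ or $\mu$. We may therefore allow all real spectra. We assume throughout that neither is constant, since otherwise $\CV_c=0$.

\subsection{Trimmed spectra}\label{sectrim}

Let $0\le k<d$. A vector $a=\lambda-c\one$ is a \emph{$k$-trimmed version} of $\lambda$ if, after reordering,
\begin{equation}\label{trim}
|a_1|\ge|a_2|\ge\dots\ge|a_d|\qquad\text{and}\qquad\sum_{\alpha>k}a_\alpha=0 .
\end{equation}
Such a version always exists. Indeed, minimize $\sum_{\alpha\in I}(\lambda_\alpha-c)^2$ over $c$ and over the sets $I$ of size $d-k$. At a minimum, $c$ is the mean over $I$, and $I$ indexes $d-k$ eigenvalues nearest to $c$. This $c$ is the least trimmed squares location of \citet{Rou}. For $k=0$ it is the ordinary mean. For a kernel of rank at most $k$ one can take $c=0$.

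Let $a,b$ be $k$-trimmed versions of $\lambda,\mu$. Put $w_\ab=a_\alpha b_\beta$ and $X=\sqrt d\,T$, and let $G$ be a $d\times d$ matrix of independent standard normal variables. We compare
\begin{equation}\label{WQ}
W=\sum_{\alpha,\beta}w_\ab X_\ab^2=d\,\CV_c+\Big(\sum_\alpha a_\alpha\Big)\Big(\sum_\beta b_\beta\Big)
\qquad\text{with}\qquad Q=\sum_{\alpha,\beta}w_\ab G_\ab^2 .
\end{equation}
Note that $W$ is an increasing affine function of $\RV$. For real $t$, set $\varphi(t)=\E e^{itW}$ and
\begin{equation}\label{defh}
y_\ab=2tw_\ab,\qquad h_\ab(t)=\frac{iy_\ab}{1-iy_\ab},\qquad
\psi(t)=\E e^{itQ}=\prod_{\alpha,\beta}(1-iy_\ab)^{-1/2}.
\end{equation}

\subsection{The correction polynomials}

Products of an odd number of entries of $T$ have mean zero. For an even number, the Weingarten formula \citep{CS} states that
\begin{equation}\label{wein}
\E\prod_{j=1}^{2r}T_{\alpha_j\beta_j}=\sum_{\pi,\pi'}\delta_\pi(\alpha)\,\delta_{\pi'}(\beta)\,\Wg(\ell(\pi\vee\pi')) .
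\end{equation}
Here $\pi,\pi'$ run over the pairings of $\{1,\dots,2r\}$, and $\delta_\pi$ forces paired indices to agree. The partition $\ell(\pi\vee\pi')$ of $r$ lists the half-sizes of the blocks of the join. For fixed $r$ and large $d$, each $\Wg(\ell)$ is a rational function of $d$ and is $O(d^{-r})$.

For a complex $d\times d$ matrix $J$, define
\[
\Lambda(J)=e^{-\Tr(J^\top J)/2}\;\E e^{\Tr(J^\top X)}=\sum_{r\ge0}\Lambda_r(J),
\]
where $\Lambda_r$ is homogeneous of degree $2r$. If the partition $\ell\vdash r$ has $s_j$ parts equal to $j$, put
\[
p_\ell(J)=\prod_j\big[\Tr((J^\top J)^j)\big]^{s_j},\qquad z_\ell=\prod_j(2j)^{s_j}s_j!\,.
\]
There are $(2r)!/z_\ell$ pairs $(\pi,\pi')$ of type $\ell$. Hence \eqref{wein} gives, with $\Wg(\emptyset)=1$,
\begin{equation}\label{coef}
\Lambda_r=\sum_{\ell\vdash r}c_\ell\,p_\ell,\qquad
c_\ell=\frac1{z_\ell}\sum_{j=0}^{s_1}(-1)^j\binom{s_1}{j}d^{\,r-j}\Wg(\ell\setminus1^j).
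\end{equation}
Thus $\Lambda_0=1$, $\Lambda_1=0$ and, for $d\ge3$,
\begin{equation}\label{L23}
\Lambda_2=\frac{p_{(1,1)}-d\,p_{(2)}}{4(d-1)(d+2)},\qquad
\Lambda_3=\frac{d^2p_{(3)}-3d\,p_{(2,1)}+2p_{(1,1,1)}}{3(d-2)(d-1)(d+2)(d+4)} .
\end{equation}

For a complex matrix $h$, let $\xi_h$ have entries $\sqrt{h_\ab}\,g_\ab$. The $g_\ab$ are independent real standard normal variables, independent of $X$ and $G$. The \emph{correction polynomial} of order $r$ is
\[
H_r(h)=\E_g\,\Lambda_r(\xi_h).
\]
It is a homogeneous polynomial of degree $r$ in $h$ with real coefficients, and Wick's formula evaluates it. In particular $H_0=1$, $H_1=0$ and
\begin{equation}\label{H2}
H_2(h)=\frac{h_{\bullet\bullet}^2-d\sum_\alpha h_{\alpha\bullet}^2-d\sum_\beta h_{\bullet\beta}^2-(d-2)\sum_{\alpha,\beta}h_\ab^2}{4(d-1)(d+2)},
\end{equation}
where a bullet denotes summation over an index.

\section{Computing the null distribution of the RV coefficient}

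\subsection{Main result and significance testing}\label{secmain}

For $R\ge0$, define
\[
\varphi_R(t)=\psi(t)\sum_{r=0}^RH_r(h(t)).
\]
The function $1+h_\ab$ is the characteristic function of $w_\ab\chi^2_2$. Therefore $\varphi_R$ is the Fourier transform of a real signed measure $\nu_R$ of mass one. This measure is a finite linear combination of laws of sums $\sum w_\ab\chi^2_{1+2j_\ab}$ with independent terms and $\sum j_\ab\le R$. In particular $\nu_0=\nu_1$ is the law of $Q$. The \emph{worst-case error} is
\[
\Delta_n(R,k)=\sup\big\|\mathrm{Law}(W)-\nu_R\big\|_{\rm TV}.
\]
The supremum runs over all weights, all pairs of configurations of $n\ge k+2$ objects, and all $k$-trimmed versions of their spectra.

\begin{theorem}[Main result]\label{main}
Let $R,k\ge0$ and $m=\lfloor R/2\rfloor+1$. Under invariant orthogonal integration the following hold, with constants $C,c>0$ depending only on $R$ and $k$.
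\begin{enumerate}
\item[(i)] \emph{Exact series and moments.} For every real $t$,
\[
\E e^{itW}=\psi(t)\sum_{r=0}^\infty H_r(h(t)),
\]
with absolute convergence. Moreover $\E(W^q)=\int x^q\,d\nu_R(x)$ for $q=0,\dots,R$.
\item[(ii)] \emph{Uniform accuracy.} If $k\ge4m$, then
\[
\Delta_n(R,k)\le C\,n^{-m}.
\]
\item[(iii)] \emph{Sharpness.} For all large $n$,
\[
\Delta_n(R,k)\ge c\max\{n^{-m},\,n^{-(k+1)/4}\},\qquad \Delta_n(R,4m-1)\ge c\,n^{-m}\log n .
\]
\end{enumerate}
Hence $\Delta_n(R,k)$ is of exact order $n^{-m}$ if and only if $k\ge4m$.
\end{theorem}

With $R=4$, part (i) gives the four moments of \citet{Bav}. Part (ii), with $k=12$, adds that the same measure $\nu_4$ gives the probability of every event to within $Cn^{-3}$. With $R=0$ and $k=4$, the theorem says that $(n-1)\CV_c$ is always within $C/n$ of $\sum a_\alpha b_\beta(G_\ab^2-1)$ in total variation.

The variable $W$ has the same law under $\mathbb O_d$ as under the connected group $\mathbb{SO}_d$, on which it is a non-constant analytic function. So it has no atom, and its exact $p$-value is uniformly distributed. Part (ii) then yields:

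\begin{corollary}[Significance test]\label{test}
Let $k\ge4m$ and $\hat p=\nu_R([W,\infty))$. For all weights, all configurations and all levels $\alpha\in(0,1)$,
\[
|\Pp(\hat p\le\alpha)-\alpha|\le C\,n^{-m}.
\]
\end{corollary}

Computing $\hat p$ takes one Fourier inversion of $\varphi_R$ in a single variable. The level error of the four-moment Cornish--Fisher test, in contrast, need not tend to zero. For two univariate configurations the $z$-score tends to $(\chi_1^2-1)/\sqrt2$, with skewness $\sqrt8$ and excess kurtosis $12$. At nominal level $1\%$ the critical value then tends to about $4.20$, and the true level to about $0.84\%$.

The third and fourth moments do, however, measure the error of the normal approximation.

\begin{corollary}[Distance to normality, proved in the Appendix]\label{normal}
Let $\mathbb A$ and $\Gamma$ be the skewness and excess kurtosis of $\RV$. Let $\mathcal D$ be the total variation distance between its $z$-score and $\mathcal N(0,1)$. There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and all configurations,
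\[
c\,(|\mathbb A|+|\Gamma|)-\frac Cn\;\le\;\mathcal D\;\le\;C\Big(|\mathbb A|+|\Gamma|+\frac1n\Big).
\]
\end{corollary}

\paragraph{Conventions.} By scaling, we assume $\|a\|=\|b\|=1$. Then $|\sum a_\alpha|$ and $|\sum b_\beta|$ are at most $\sqrt k$. Constants $C,c$ may depend on the parameters declared fixed, such as $k$ and $R$, but never on $d$, $t$ or the spectra. From section~\ref{secgraph} on, $d$ is large in terms of these parameters. This loses nothing in (ii), since $\|\nu_R\|_{\rm TV}$ is bounded by a function of $d$ and $R$.

\subsection{Gaussian interpolation and the exact series}\label{secint}

Let $f$ be a smooth function on $\mathbb R^{d\times d}$ whose derivatives of all orders grow at most polynomially. With $X$ and $G$ independent, put
\[
\Phi(\theta)=\E f(\theta X+\sqrt\sigma\,G),\qquad \sigma=1-\theta^2,\qquad 0\le\theta\le1 .
\]
Unless stated otherwise, $f(x)=\exp(\frac i2\sum y_\ab x_\ab^2)$. Then $\Phi(0)=\psi(t)$ and $\Phi(1)=\varphi(t)$, and a Gaussian integral gives
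\begin{equation}\label{F}
F(x):=\E f(x+\sqrt\sigma\,G)=\prod_{\alpha,\beta}\frac{\exp(v_\ab x_\ab^2/2)}{(1-i\sigma y_\ab)^{1/2}},\qquad
v_\ab=\frac{iy_\ab}{1-i\sigma y_\ab}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(i)]
With $z=\theta^2$ we have $1-i\sigma y_\ab=(1-iy_\ab)(1+zh_\ab)$. Hence $\Phi(\theta)=\psi(t)\Psi(z)$, where
\[
\Psi(z)=\E\prod_{\alpha,\beta}(1+zh_\ab)^{-1/2}\exp\Big(\frac{zh_\ab X_\ab^2}{2(1+zh_\ab)}\Big).
\]
Since $X$ is bounded, $\Psi$ is holomorphic for $|z|<1/\max|h_\ab|$, and this radius exceeds $1$. For small $\theta$, integrating first over $g$ shows that $\E_g\Lambda(\theta\xi_h)=\Psi(\theta^2)$. Thus $\Psi(z)=\sum_rH_r(h)z^r$, and $z=1$ gives the series.

Cauchy's estimate on the circle of radius $1/(2\max|h_\ab|)$ gives $|H_r(h(t))|\le C_d(4|t|)^r$, with $C_d$ depending only on $d$. So $\varphi-\varphi_R=O(|t|^{R+1})$ as $t\to0$, and the moments agree up to order $R$.
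\end{proof}

To bound the remainder we need the derivatives of $\Phi$. A \emph{word} is either $d^{-1}\Tr(J^\top J)$ or an expression
\begin{equation}\label{word}
d^{\,1-p}\,\Tr(Y_1^\top Y_2Y_3^\top Y_4\cdots Y_{2p-1}^\top Y_{2p}),\qquad p\ge2,\quad Y_j\in\{X,J\},
\end{equation}
in which \emph{no two letters $X$ are cyclically adjacent}. Its \emph{degree} is its number of letters $J$. For a polynomial $P(X,J)$ in the entries of two matrices, write
\[
\langle P\rangle=\E\big[(P(X,\partial)f)(\theta X+\sqrt\sigma\,G)\big].
\]
Here $J_\ab$ has been replaced by the partial derivative $\partial_\ab$, which acts on $f$ only.

\begin{lemma}\label{deriv}
Fix $q\ge1$. For every $f$ as above and $0\le\theta<1$, we have $\Phi^{(q)}(\theta)=\langle P_q\rangle$. Here $P_q$ is a linear combination, with coefficients at most $C$ in modulus, of at most $C$ products of words. Each product has total degree between $q$ and $2q$.
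\end{lemma}

\begin{proof}
The operator $\mathcal L_{\alpha\gamma}=\sum_\delta(X_{\gamma\delta}\partial_{\alpha\delta}-X_{\alpha\delta}\partial_{\gamma\delta})$ generates rotations of the rows. So $\E\,\mathcal L_{\alpha\gamma}(X_{\gamma\beta}U)=0$ for every smooth $U(X)$. Summing over $\gamma$ and using $X^\top X=dI$ gives
\begin{equation}\label{ibp}
(d-1)\,\E(X_\ab U)=\E\Big(d\,\partial_\ab U-\sum_{\gamma,\delta}X_{\alpha\delta}X_{\gamma\beta}\,\partial_{\gamma\delta}U\Big).
\end{equation}
Gaussian integration by parts gives
\[
\frac{\partial}{\partial\theta}\langle P\rangle=\big\langle(\Tr(X^\top J)-\theta\Tr(J^\top J))P\big\rangle .
\]
Apply \eqref{ibp} to $U=(P(X,\partial)\partial_\ab f)(\theta X+\sqrt\sigma G)$ and sum over $\alpha,\beta$. The last display becomes $\langle DP+\theta VP\rangle$, where
\[
D=\frac1{d-1}\sum_{\gamma,\delta}(dJ-XJ^\top X)_{\gamma\delta}\frac{\partial}{\partial X_{\gamma\delta}},\qquad
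V=\frac{\Tr(J^\top J)-\Tr(X^\top JX^\top J)}{d-1}.
\]
So we can take $P_0=1$ and $P_{q+1}=\partial_\theta P_q+DP_q+\theta VP_q$.

The polynomial $V$ is $d/(d-1)$ times a difference of two words of degree $2$. The derivation $D$ replaces one letter $X$ by $J$ or by $XJ^\top X$. Either replacement turns a word into $\pm d/(d-1)$ times a word of degree one higher. By induction, each term of $P_q$ is a bounded multiple of $\theta^e$ times a product of words of total degree $q+e$, with $0\le e\le q$.
\end{proof}

\subsection{Bounding graph sums and words}\label{secgraph}

For a complex $d\times d$ matrix $u$, define the norm
\[
\rho(u)=\max\{\|u\|,\ \|u\one\|,\ \|u^\top\one\|,\ |\one^\top u\one|\}.
\]
Consider a bipartite multigraph with row vertices and column vertices, in which each edge $e$ carries a matrix $u_e$. Its \emph{graph sum} is the sum of $\prod_e(u_e)_{\alpha(e)\beta(e)}$ over all labellings of the vertices by $\{1,\dots,d\}$. An edge is \emph{pendant} if one of its endpoints has degree one.

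\begin{lemma}\label{graph}
If no vertex is isolated, the modulus of the graph sum is at most
\[
\prod_{e\text{ pendant}}\rho(u_e)\prod_{e\text{ not pendant}}\|u_e\| .
\]
\end{lemma}

\begin{proof}
Sum first over the vertices of degree one. Each pendant edge becomes a vector or a scalar of norm at most $\rho(u_e)$. Every remaining label occurs in at least two factors. Eliminate these labels one at a time by the inequality $\sum_\alpha\prod_j|x_j(\alpha)|\le\prod_j\|x_j\|$, which holds for two or more factors. This is the generalized H\"older argument of \citet{Fin}.
\end{proof}

The size of our matrices at frequency $t$ is governed by
\[
N=N(t)=1+\sum_{\alpha,\beta}\min(1,y_\ab^2),\qquad
\tau=\tau(t)=1+2|t|\max(|a_{k+1}|,|b_{k+1}|).
\]
Both are continuous and non-decreasing in $|t|$. Either can be large only where $\psi$ is small:
\begin{equation}\label{psi}
|\psi(t)|=\prod_{\alpha,\beta}(1+y_\ab^2)^{-1/4}\le C\min\big\{2^{-N/4},\ (1+|t|)^{-1/2},\ \tau^{-(k+1)/2}\big\}.
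\end{equation}
The first two bounds follow from $1+x\ge2^{\min(1,x)}$ and $\sum y_\ab^2=4t^2$. For the third, use $\prod_\alpha(1+y_\ab^2)\ge1+4t^2b_\beta^2$ in each of the first $k+1$ columns, or the analogous bound in rows.

The next lemma shows the effect of trimming: row and column sums grow with $\tau$ and $N$ only, however large $t$ is.

\begin{lemma}[proved in the Appendix]\label{size}
Suppose that, for some complex $\zeta$ with $|\zeta|\le1$ and for all $\alpha,\beta$,
\[
|u_\ab|\le2\min(1,|y_\ab|),\qquad |u_\ab-\zeta y_\ab|\le2\min(|y_\ab|,y_\ab^2).
\]
Then $\|u\|\le2N$ and $\rho(u)\le CN\tau$. This applies to $u=h(\sigma t)$ for $0\le\sigma\le1$. Moreover $(1+|t|)\,\rho(h'(t))\le CN\tau$.
\end{lemma}

Write $E^{\ab}$ for the matrix units and $\circ$ for the entrywise product.

\begin{lemma}\label{words}
Fix $L$. Let $B\ge1$ and $1\le\tau\le\sqrt d$. Let $u,h$ be deterministic matrices with $\|u\|,\|h\|\le B$ and $\rho(u),\rho(h)\le B\tau$. In a product of words of total degree $L$, replace each letter $J$ by a matrix unit, by $u\circ X$ or by $\xi_h$; the choice may vary from letter to letter. The resulting expression $\Pi$ satisfies
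\[
\E_X\big|\E_g\Pi\big|\le C\,B^L\,(\tau/\sqrt d)^{L/2}.
\]
\end{lemma}

\begin{proof}
Call the three kinds of substituted letters $E$-letters, $u$-letters and $\xi$-letters. Call the original letters $X$ \emph{bare}. We bound $\E_X|\E_g\Pi|^2$. It is the expectation of $\Pi$ times a conjugate copy of $\Pi$ built with the same $X$ and an independent copy of $g$.

Write each trace as a sum over the labels of the vertices of a cycle whose edges are its letters. Apply Wick's formula to each copy of $g$. Apply \eqref{wein} to all the entries of $X$, whether bare or inside $u$-letters. Both formulas only identify vertices, and $d^r\Wg=O(1)$. Apart from the prefactors of the words, we obtain a bounded number of graph sums with bounded coefficients. Their edges are of three kinds:
\begin{itemize}
\item one edge for each $E$-letter, carrying a matrix with $\rho=1$;
\item one edge for each $u$-letter, carrying $u$ or $\bar u$;
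\item one edge for each matched pair of $\xi$-letters, carrying $h$ or $\bar h$.
\end{itemize}
Bare letters leave no edge. Since no two of them are adjacent, no vertex is isolated, and Lemma~\ref{graph} applies. Each edge costs at most $B$, and a pendant edge of the second or third kind costs a further factor $\tau$.

To count these factors, give each letter a charge. A $u$-letter adjacent to a bare letter has charge $1$. A $\xi$-letter has charge $\frac12$, unless both its neighbours are $u$-letters. All other letters have charge $0$. An uncharged $u$-letter or $\xi$-letter shares each of its endpoints with a different edge, so its own edge is not pendant. The number of factors $\tau$ is therefore at most the total charge.

Consider a word \eqref{word} with $s$ bare letters, degree $j=2p-s$ and charge $x$. We claim that $x\le2p-2$.
\begin{itemize}
\item If $s\ge2$, then $x\le j\le2p-2$.
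\item If $s=0$, then $x\le j/2=p\le2p-2$.
\item If $s=1$ and $p\ge3$, then $x\le2+(j-2)/2=p+\frac12\le2p-2$.
\item If $s=1$ and $p=2$, there are three substituted letters. When both neighbours of the bare letter are $u$-letters, the third letter is uncharged and $x=2$. Otherwise $x\le1+\frac12+\frac12=2$.
\end{itemize}
Since $2p-2\ge p\ge j/2$, the word contributes at most
\[
B^jd^{\,1-p}\tau^x\le B^j(\tau/\sqrt d)^{2p-2}\le B^j(\tau/\sqrt d)^{j/2}.
\]
The word $d^{-1}\Tr(J^\top J)$ has $j=2$ and $x\le1$, so it satisfies the last bound too. Multiplying over both copies gives $\E_X|\E_g\Pi|^2\le CB^{2L}(\tau/\sqrt d)^L$.
\end{proof}

\subsection{Low frequencies}\label{seclow}

\begin{lemma}\label{Hr}
For fixed $r$, the coefficients in \eqref{coef} satisfy $|c_\ell|\le Cd^{-\lceil r/2\rceil}$. For all real $t$,
\[
|H_r(h(t))|+(1+|t|)\,|\partial_tH_r(h(t))|\le C\,d^{-\lceil r/2\rceil}(N\tau)^r .
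\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Let $J_0$ be diagonal, with its first $r$ diagonal entries in $[-1,1]$ and the others zero. For $f(x)=\exp(i\Tr(J_0^\top x))$ we have $\Phi(\theta)=e^{-\|J_0\|^2/2}\Lambda(i\theta J_0)$. Lemma~\ref{deriv} at $\theta=0$ gives
\[
(2r)!\,|\Lambda_r(J_0)|=|\E P_{2r}(X,iJ_0)| .
\]
Expand $J_0$ in $r$ matrix units and apply Lemma~\ref{words} with $B=\tau=1$ and $L\ge2r$. This gives $|\Lambda_r(J_0)|\le Cd^{-r/2}$.

On these matrices the $p_\ell$, $\ell\vdash r$, are products of power sums in $r$ variables. They are linearly independent and do not depend on $d$. Hence $c_\ell=O(d^{-r/2})$. As $c_\ell$ is rational in $d$, it is in fact $O(d^{-\lceil r/2\rceil})$.

By Wick's formula, $\E_gp_\ell(\xi_h)$ is a sum of $(2r-1)!!$ graph sums without isolated vertices, each with $r$ edges carrying $h$. Differentiation replaces $h$ by $h'$ on one edge. Lemmas~\ref{graph} and~\ref{size} complete the proof.
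\end{proof}

\begin{lemma}\label{low}
Fix $k\ge0$, $\varepsilon\in(0,\frac12)$ and $M\ge1$. For every sufficiently large fixed $K$,
\[
|\varphi(t)-\varphi_K(t)|\le Cd^{-M}\qquad\text{whenever}\quad |t|\le d^M,\quad N(t)\le\log^8d,\quad\tau(t)\le d^{1/2-\varepsilon}.
\]
\end{lemma}

\begin{proof}
Let $q=2K+2$. We saw that $\Phi(\theta)=\psi\sum_rH_r(h)\theta^{2r}$, so Taylor's formula gives
\begin{equation}\label{taylor}
|\varphi(t)-\varphi_K(t)|\le\int_0^1(1-\theta)^{q-1}|\Phi^{(q)}(\theta)|\,d\theta .
\end{equation}
Let $\theta<1$, and let $P$ be a product of words of total degree $L\in[q,2q]$. By \eqref{F},
\[
F(x+x')=F(x)\,\E_g\exp\Tr\big(x'^\top(v\circ x+\xi_v)\big).
\]
Differentiate in $x'$ at $0$, and use the homogeneity of $P$ in $J$ and the identity $\sigma v=h(\sigma t)$. This gives
\[
\langle P\rangle=\sigma^{-L/2}\,\E_X\Big[F(\theta X)\,\E_gP\big(X,Z+\xi_{h(\sigma t)}\big)\Big],\qquad Z=\theta\sqrt\sigma\;v\circ X .
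\]
Since $\operatorname{Re}v_\ab=-\sigma|v_\ab|^2$, we have
\begin{equation}\label{damp}
|F(\theta X)|\le e^{-\|Z\|^2/2}.
\end{equation}

Let $\mathcal B=\{(\alpha,\beta):|y_\ab|>1\}$, so that $|\mathcal B|<N$. Put $u_\ab=\theta\sqrt\sigma\,v_\ab$ outside $\mathcal B$ and $u_\ab=0$ on $\mathcal B$. Then
\[
Z=u\circ X+\sum_{(\alpha,\beta)\in\mathcal B}Z_\ab E^{\ab}.
\]
As $|v_\ab-iy_\ab|\le y_\ab^2$, Lemma~\ref{size} applies to $u$ with $\zeta=i\theta\sqrt\sigma$.

Expand $P$ letter by letter into at most $(N+2)^L$ terms. Each is a product of at most $L$ scalars $Z_\ab$ and an expression covered by Lemma~\ref{words}, with $B=CN$. By \eqref{damp}, the product of these scalars with $F(\theta X)$ is bounded by $C$ for every $X$. Therefore
\[
|\langle P\rangle|\le C\sigma^{-L/2}\big(N^4\tau/\sqrt d\big)^{L/2}.
\]
Now $N^4\tau/\sqrt d\le d^{-\varepsilon/2}$ and $\sigma\ge1-\theta$. So Lemma~\ref{deriv} gives
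\begin{equation}\label{fine}
|\Phi^{(q)}(\theta)|\le C(1-\theta)^{-q}d^{-\varepsilon q/4}.
\end{equation}

Near $\theta=1$ we use a crude bound. The polynomial $P_q$ is a sum of at most $d^C$ monomials with bounded coefficients, and $|X_\ab|\le\sqrt d$. The partial derivatives of $f$ of order at most $2q$ are bounded by $C((1+|t|)(1+\|x\|))^{2q}$. So the definition of $\langle P_q\rangle$ gives $|\Phi^{(q)}(\theta)|\le d^{C_1}$, with $C_1$ depending only on $q$ and $M$.

In \eqref{taylor}, use this bound where $1-\theta\le d^{-C_1-M}$, and \eqref{fine} elsewhere. The result is at most $d^{-M}+Cd^{-\varepsilon q/4}\log d$. It suffices to take $\varepsilon q/4>M$.
\end{proof}

\subsection{High frequencies and the upper bound}\label{sechigh}

If $\phi$ is the Fourier transform of a finite complex measure, let $\|\phi\|_A$ be the total variation norm of that measure. This norm is submultiplicative, dominates $\sup|\phi|$, and is unchanged by a factor $e^{ixt}$ with $x$ real. The Carlson--Beurling inequality $\|\phi\|_A^2\le C\|\phi\|_{L^2}\|\phi'\|_{L^2}$ shows that
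\begin{equation}\label{CB}
\|\phi\|_A^2\le C\,S\,\sup|\phi|\,\sup|\phi'|\qquad\text{if $\phi\in C^1$ is supported in an interval of length $S$.}
\end{equation}
Fix a smooth even function $\chi$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put $\chi_S(t)=\chi(t/S)$.

\begin{lemma}[proved in the Appendix]\label{mult}
Fix $\delta>0$. If $e\in C^1(\mathbb R)$ satisfies $|e(t)|+(1+|t|)|e'(t)|\le|\psi(t)|^{\delta-1}$ for all $t$, then $\|\psi e\|_A\le C$.
\end{lemma}

\begin{lemma}[proved in the Appendix]\label{givens}
Take $P\le d/4$ disjoint pairs of indices $\{\beta_p,\beta_p'\}$, with gaps $\delta_p=|b_{\beta_p}-b_{\beta'_p}|$. For all real $t$ and all $S>0$,
\begin{align}
|\varphi(t)|&\le\exp\Big(-c\sum_{p=1}^P\min(1,t^2\delta_p^2)\Big)+Ce^{-cd},\label{g1}\\
\|(1-\chi_S)\varphi\|_A&\le C^P\prod_{p=1}^P(S\delta_p)^{-1/2}+Ce^{-cd}.\label{g2}
\end{align}
The constants depend only on $k$. The same holds with $a$ in place of $b$.
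\end{lemma}

For the rest of this subsection, $k\ge4m$. Put
\[
\gamma=\frac{8m+1}{16m+4}<\frac12,\qquad t_1=d^{2m+1}.
\]
Let $t_*$ be the largest $t$ such that
\begin{equation}\label{cut}
t\le t_1,\qquad\tau(t)\le d^\gamma,\qquad N(t)\le\log^8d .
\end{equation}
Then $t_*\ge1$, and one of the three constraints is an equality at $t_*$. Since $\gamma(4m+1)/2=m+\frac18$, in each case \eqref{psi} gives
\begin{equation}\label{psicut}
|\psi(t)|\le Cd^{-m-1/8}\qquad\text{for }|t|\ge t_*/2 .
\end{equation}

\begin{lemma}\label{high}
$\|(1-\chi_{t_*})\varphi\|_A\le Cd^{-m}$.
\end{lemma}

\begin{proof}
We distinguish cases according to the constraint in \eqref{cut} that is an equality.

\emph{Case $t_*=t_1$.} We have $|b_1|\ge d^{-1/2}$, and by \eqref{trim} some $\beta$ has $b_1b_\beta\le0$. With this single pair, \eqref{g2} gives
\begin{equation}\label{top}
\|(1-\chi_{t_1})\varphi\|_A\le Cd^{-m}.
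\end{equation}
This bound holds whatever the value of $t_*$.

\emph{Case $\tau(t_*)=d^\gamma$.} By symmetry, assume $x:=|b_{k+1}|\ge|a_{k+1}|$. The entries $b_\beta$, $\beta>k$, lie in $[-x,x]$ and sum to zero. So at least a third of them are $\le x/2$, and at least a third are $\ge-x/2$. We can therefore match the indices $1,\dots,k+1$ with distinct further indices so that every gap is at least $x/2$. Then \eqref{g2} gives the bound $C(t_*x)^{-(k+1)/2}+Ce^{-cd}\le Cd^{-m}$.

\emph{Case $N(t_*)=\log^8d$.} Put $N_b=\sum_\beta\min(1,t_*^2b_\beta^2)$, and define $N_a$ likewise. The columns with $t_*|b_\beta|\le1$ contribute at most $4N_b$ to $N(t_*)$. The analogous rows contribute at most $4N_a$, and at most $N_aN_b$ entries remain. So $N(t_*)\le4(1+N_a)(1+N_b)$, and by symmetry we may assume $N_b\ge c\log^4d$.

Let $\Sigma$ be the maximum of $\sum_p\min(1,t_*^2\delta_p^2)$ over the families of $\lfloor d/4\rfloor$ disjoint pairs. Averaging over the families inside $\{k+1,\dots,d\}$ shows that some $\beta'>k$ satisfies
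\[
\sum_{\beta>k}\min(1,x_\beta^2)\le5\Sigma,\qquad\text{where }x_\beta=t_*(b_\beta-b_{\beta'}).
\]
Here $|x_\beta|\le\tau(t_*)\le\sqrt d$. Use \eqref{trim}, and separate the terms with $|x_\beta|\le1$ from the others:
\[
(d-k)\,t_*|b_{\beta'}|=\Big|\sum_{\beta>k}x_\beta\Big|\le\sqrt{5d\Sigma}+5\Sigma\sqrt d .
\]
Hence $N_b\le k+10\Sigma+2d\,t_*^2b_{\beta'}^2\le C(1+\Sigma)^2$, and so $\Sigma\ge c\log^2d$.

By \eqref{g1}, $|\varphi(t)|\le Ce^{-c\log^2d}$ for $|t|\ge t_*/2$. Also $|\varphi'|\le\sum|w_\ab|\le d$. Thus \eqref{CB} gives $\|(\chi_{t_1}-\chi_{t_*})\varphi\|_A\le Cd^{-m}$. Adding \eqref{top} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Choose $K>R$ as in Lemma~\ref{low}, for $\varepsilon=\frac12-\gamma$ and $M=4m+2$. Write
\[
\varphi-\varphi_R=\chi_{t_*}(\varphi-\varphi_K)+(1-\chi_{t_*})\varphi+\psi e,
\]
where
\[
e=\chi_{t_*}\sum_{R<r\le K}H_r(h)-(1-\chi_{t_*})\sum_{r\le R}H_r(h).
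\]

The first term is bounded by $Cd^{-M}$. Its derivative is bounded by $Cd$, because $|\varphi'|,|\psi'|\le d$ and Lemma~\ref{Hr} applies with $N\tau\le\sqrt d$. By \eqref{CB}, its $A$-norm is at most $C(d^{2m+1}d^{-M}d)^{1/2}=Cd^{-m}$. The second term is covered by Lemma~\ref{high}.

In the first sum defining $e$, we have $r\ge2m-1$, and $\tau\le\sqrt d$ on the support of $\chi_{t_*}$. So $d^{-\lceil r/2\rceil}\tau^r\le d^{-m}\tau^{2m}$ there. In the second sum $r<2m$, so $d^{-\lceil r/2\rceil}\tau^r\le1+d^{-m}\tau^{2m}$. Lemma~\ref{Hr} gives
\[
|e|+(1+|t|)|e'|\le CN^K\big(d^{-m}\tau^{2m}+1_{\{|t|\ge t_*/2\}}\big).
\]
By \eqref{psi} and $k\ge4m$, we have $\tau^{2m}\le C|\psi|^{-4m/(4m+1)}$. By \eqref{psicut}, the indicator is at most $Cd^{-m}|\psi|^{-8m/(8m+1)}$. Finally \eqref{psi} gives $N^K\le C|\psi|^{-\delta}$ for $\delta=1/(16m+2)$. The right-hand side is thus at most $Cd^{-m}|\psi|^{\delta-1}$, and Lemma~\ref{mult} yields $\|\psi e\|_A\le Cd^{-m}$.
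\end{proof}

\subsection{The lower bounds}

If $J$ has a single non-zero row, then $\Lambda_r(J)=\kappa_r(\Tr J^\top J)^r$, where $\kappa_r=\sum_{\ell\vdash r}c_\ell=O(d^{-\lceil r/2\rceil})$. The function $\mathcal M(x)=\E e^{xX_{11}}=e^{x^2/2}\sum_r\kappa_rx^{2r}$ is the Laplace transform of the uniform law on a sphere of radius $\sqrt d$, in radial form. It therefore solves $\mathcal M''+(d-1)\mathcal M'/x=d\,\mathcal M$. Comparing coefficients gives
\[
2r(d+2r-2)\kappa_r=-4(r-1)\kappa_{r-1}-\kappa_{r-2}\qquad(r\ge2).
\]
By induction, and by the definition of $H_r$,
\begin{equation}\label{kappa}
d^m\kappa_{2m}\to\frac{(-1/4)^m}{m!},\qquad\text{and}\qquad
H_r(h)=\kappa_r\,\E\Big(\sum_\beta h_{1\beta}\,g_{1\beta}^2\Big)^r\quad\text{if }a=(1,0,\dots,0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
In all the examples, $\lambda=(1,0,\dots,0)$. We do not normalize the spectra. Their norms stay bounded above and below, so this only affects constants.

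\emph{The bound $n^{-m}$.} Let $k\ge1$; the case $k=0$ follows from the next bound. Take $a=b=\lambda$, so that $\tau=1$ and $N\le2$. For fixed $t$, Lemmas~\ref{Hr} and~\ref{low} and \eqref{kappa} give
\[
\varphi-\varphi_R=\psi\,h_{11}^{2m-1}\big(x_d+(4m-1)!!\,\kappa_{2m}h_{11}\big)+O(d^{-m-1}),
\]
where $x_d$ does not depend on $t$. The values $h_{11}(1)$ and $h_{11}(2)$ are distinct and non-zero. So $|\varphi-\varphi_R|\ge cd^{-m}$ at one of these two points.

\emph{The bound $n^{-(k+1)/4}$.} Take
\[
\mu=(\underbrace{-2,2,\dots,2}_{k\text{ entries}},1,0,\dots,0),\qquad b=\mu-\frac{\one}{d-k}.
\]
Take $a=\lambda$ if $k\ge1$, and $a=\lambda-\one/d$ if $k=0$. Let $t=x\sqrt d$, with $x\ge1$ fixed and $d\to\infty$. The constants in this part do not depend on $x$.

The modulus of $\varphi$ is unaffected by shifts of the spectra. The unshifted $\lambda,\mu$ are $(k+1)$-trimmed, with $\tau=1$ and $N\le k+2$. Lemmas~\ref{Hr} and~\ref{low}, applied to them, give $|\varphi(t)|\ge ct^{-(k+1)/2}$.

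For $a,b$, the first row of $y$ has $k+1$ entries of modulus at least $t$, and its other entries have modulus at least $t/d$. Hence $|\psi(t)|\le Ct^{-(k+1)/2}e^{-cx^2}$. Moreover $N\le Cx^2$ and $\tau\le Cx\sqrt d$. Lemma~\ref{Hr} then gives
\[
|\varphi_R(t)|\le Cx^{3R}e^{-cx^2}t^{-(k+1)/2}.
\]
Fix $x$ so large that $|\varphi_R(t)|\le\frac12|\varphi(t)|$. Then $|\varphi(t)-\varphi_R(t)|$ is at least a constant times $d^{-(k+1)/4}$.

\emph{The bound $n^{-m}\log n$.} Keep the last example, with $k=4m-1$. The following estimates are uniform for $1\le|t|\le d^{1/4}$. We have $N\le C$, $\tau\le Cd^{1/4}$, $\sum_\beta h_{1\beta}=-2it+O(1)$ and $\sum_\beta|h_{1\beta}|^2=O(1)$. By \eqref{kappa}, $H_r(h)=\kappa_r[(-2it)^r+O(|t|^{r-1})]$. For fixed $K\ge2m$, it follows that
\[
\sum_{R<r\le K}H_r(h)=\frac{t^{2m}}{m!\,d^m}\big(1+O(1/|t|)+o(1)\big).
\]
Next, $e^{it}\psi(t)=(1+o(1))\prod_{\beta\le4m}(1-2it\mu_\beta)^{-1/2}$. Of these $4m$ eigenvalues, exactly one is negative. So the product equals a positive constant times
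\[
|t|^{-2m}\,e^{i\pi(4m-2)\sgn(t)/4}\,\big(1+O(1/|t|)\big).
\]
With Lemma~\ref{low} we obtain, for a real constant $c_1\ne0$,
\[
e^{it}\big(\varphi(t)-\varphi_R(t)\big)=d^{-m}\big(ic_1\sgn(t)+O(1/|t|)+o(1)\big).
\]
Integrate against $dt/t$ over $1\le|t|\le d^{1/4}$. The right-hand side gives a modulus of at least $cd^{-m}\log d$. The left-hand side gives at most $C\|\varphi-\varphi_R\|_A$, since $\int_1^S\sin(tx)\,dt/t$ is bounded uniformly in $S$ and $x$.
\end{proof}

\subsection{The second and third moments, revisited}

As a check, we recover two of Bavaud's formulas from Theorem~\ref{main}(i). Take $k=0$ and put $\eta_j=\sum(iy_\ab)^j$. The row and column sums of $y$ vanish. So, up to $O(t^4)$, \eqref{defh} and \eqref{H2} give
\[
\psi=1+\frac{\eta_2}4+\frac{\eta_3}6,\qquad H_2=-\frac{(d-2)(\eta_2+2\eta_3)}{4(d-1)(d+2)} .
\]
In $H_3$ only the graph made of a triple edge contributes at this order. It arises from $4$, $4$ and $8$ Wick pairings of $p_{(3)}$, $p_{(2,1)}$ and $p_{(1,1,1)}$ respectively. Using \eqref{L23} and adding the terms, we find
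\[
\varphi(t)=1+\frac{d^2}{(d-1)(d+2)}\,\frac{\eta_2}4+\frac{d^4}{(d-2)(d-1)(d+2)(d+4)}\,\frac{\eta_3}6+O(t^4).
\]
Since $W=d\,\CV_c$, this gives the variance in \eqref{var} and
\[
\E(\CV_c^3)=\frac{8d\,\sum_\alpha a_\alpha^3\,\sum_\beta b_\beta^3}{(d-2)(d-1)(d+2)(d+4)},
\]
in agreement with \citet[Theorem~1]{Bav}.

\section{Discussion and conclusion}

One expansion describes the null law of the RV coefficient for low-rank configurations, for full-rank configurations and for everything in between. There is no need to decide whether a data set belongs to a chi-square regime or to a Gaussian regime.

The threshold $k=4m$ has a simple reading. Subtracting a mean that is influenced by a large eigenvalue creates many small spurious eigenvalues. In the chi-square model they act as a Gaussian noise of relative variance $1/n$, which the true statistic does not have. Correcting for this noise to order $n^{-m}$ takes $2m$ derivatives of the density. Trimming $k$ eigenvalues ensures that the noise comes with $k+1$ chi-square terms of sufficient size, and these supply the derivatives as soon as $(k+1)/2>2m$.

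The results also apply, conditionally on the spectra, to any sampling model in which one kernel is rotation invariant and independent of the other. An example is a second data set with independent normal profiles of common mean and covariances proportional to $1/f_i$. The number of variables and their covariance matrix are then arbitrary.

Some questions remain. We have not made the constants explicit, and the errors are absolute, so they say little about extremely small $p$-values. The sharpness statements concern the measures $\nu_R$, not every conceivable approximation. Finally, the proof relies on continuous rotations and does not cover the permutation test.

\appendix
\section*{Appendix: proofs}

\begin{proof}[Proof of Lemma \ref{size}]
Clearly $\|u\|\le2\sqrt N\le2N$. Call $\{\alpha\le k,\ \beta\le k\}$ the corner. Outside the corner $|y_\ab|\le\tau$, so that
\[
\min(|y_\ab|,y_\ab^2)\le\tau\min(1,y_\ab^2),\qquad y_\ab^2\le\tau^2\min(1,y_\ab^2).
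\]
Let $\tilde y$ be $y$ with the corner set to zero. The moduli of the entries of $u-\zeta\tilde y$ sum to at most $2k^2+2\tau N$, and this sum bounds $\rho(u-\zeta\tilde y)$.

Next, $\|\tilde y\|\le\tau\sqrt N$. By \eqref{trim}, the sum of row $\alpha$ of $\tilde y$ is $0$ for $\alpha\le k$, and is $\sum_{\beta\le k}y_\ab$ for $\alpha>k$. Hence $\|\tilde y\one\|\le\sqrt k\,\|\tilde y\|$ and, by \eqref{trim} again, $\one^\top\tilde y\one=0$. Columns are treated in the same way. So $\rho(u)\le CN\tau$.

The matrix $h(\sigma t)$ satisfies the hypotheses with $\zeta=i\sigma$, because $h(\sigma t)-i\sigma y=i\sigma y\circ h(\sigma t)$. The matrix $th'(t)=h+h\circ h$ satisfies them with $\zeta=i$. This proves the last claim for $|t|\ge1$. For $|t|\le1$, use $h'_\ab=2iw_\ab+O(w_\ab^2)$, together with $\rho(w)\le\max(1,k)$ and $\sum w_\ab^2=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mult}]
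Put $\omega=\psi'/\psi=\sum iw_\ab/(1-iy_\ab)$. Then
\[
|\operatorname{Re}\omega|=\sum\frac{2|t|w_\ab^2}{1+y_\ab^2}\le\frac{CN}{1+|t|},\qquad
|\omega'|\le\sum\frac{2w_\ab^2}{1+y_\ab^2}\le\frac{CN}{(1+|t|)^2}.
\]
Take a smooth dyadic partition of unity $(\eta_I)$ subordinate to the intervals $I=[-2,2]$ and $I=\pm[2^j,2^{j+2}]$, $j\ge0$, with $|\eta_I'|\le C/|I|$. Let $t_I$ be the point of $I$ nearest to $0$, and put $x_I=\operatorname{Im}\omega(t_I)$. Since $N$ is non-decreasing in $|t|$, we have $|\omega(t)-ix_I|\le CN(t)/|I|$ on $I$.

By \eqref{psi}, the function $\phi_I=\eta_I\,\psi\,e\,\exp(-ix_It)$ therefore satisfies
\[
|\phi_I|+|I|\,|\phi_I'|\le C\sup_IN|\psi|^\delta\le C\sup_I|\psi|^{\delta/2}\le C|I|^{-\delta/4}.
\]
By \eqref{CB}, $\|\eta_I\psi e\|_A=\|\phi_I\|_A\le C|I|^{-\delta/4}$. Now sum over $I$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{givens}]
Let $A=\operatorname{diag}(a)$, and let $o_p,o_p'$ be the columns of $T$ with indices $\beta_p,\beta'_p$. Rotate each of these pairs of columns by an independent uniform angle. This preserves the Haar measure and shows that, in law,
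\begin{equation}\label{cos}
W=W_0+\sum_{p=1}^P\delta_pY_p\cos\vartheta_p .
\end{equation}
Here $W_0$ is a function of $T$, the $\vartheta_p$ are independent uniform angles independent of $T$, and
\[
Y_p=d\sqrt{\tfrac14(o_p^\top Ao_p-o_p'^\top Ao_p')^2+(o_p^\top Ao_p')^2}\ \ge\ d\,|o_p^\top Ao_p'| .
\]

\emph{Step 1: compressions of $A$ are not close to scalar.} Let $\mathcal F_{p-1}$ be generated by the first $p-1$ pairs of columns. Let $A_p$ be the compression of $A$ to their orthogonal complement, whose dimension is $d'\ge d/2$. Let $A_p^\circ$ be the traceless part of $A_p$. Apply \eqref{var} to $A$ and to each element of an orthonormal basis of the traceless symmetric $d'\times d'$ matrices, padded with zeros. Summing, we get for large $d$
\[
\E\|A_p^\circ\|^2=\frac{(d'-1)(d'+2)}{(d-1)(d+2)}\Big(1-\frac{(\sum a_\alpha)^2}d\Big)\ge\frac15 .
\]
The function $\|A_p^\circ\|$ of $T$ is $2$-Lipschitz in the Frobenius norm. It is invariant under sign changes of columns, so it has the same law on $\mathbb O_d$ and $\mathbb{SO}_d$. On $\mathbb{SO}_d$, a $2$-Lipschitz function deviates from its mean by more than $x$ with probability at most $2e^{-cdx^2}$ \citep[Theorem~5.17]{Mec19}. Hence the events
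\[
\mathcal G_p=\{\|A_p^\circ\|\ge\tfrac14\}\in\mathcal F_{p-1}
\]
all occur, except with probability at most $Ce^{-cd}$.

\emph{Step 2: a negative moment.} We claim that
\begin{equation}\label{neg}
\E(Y_p^{-1/2}\mid\mathcal F_{p-1})\le C\qquad\text{on }\mathcal G_p .
\end{equation}
Condition on $\mathcal F_{p-1}$. Given $o_p$, the vector $o_p'$ is uniform on a unit sphere in dimension $d'-1$. So $o_p^\top Ao'_p$ is the product of $\varrho=\min_x\|(A_p-xI)o_p\|$ and an independent spherical coordinate $\zeta$, with $\E|\zeta|^{-1/2}\le Cd^{1/4}$.

Let $e_1\ge\dots\ge e_{d'}$ be the eigenvalues of $A_p$. In an eigenbasis, write $o_p=g/\|g\|$ with $g$ standard normal. With $j^*=d'+1-j$,
\[
\|g\|^2\varrho^2=\min_x\sum_j(e_j-x)^2g_j^2\ge\frac12\sum_{j\le d'/2}(e_j-e_{j^*})^2\min(g_j^2,g_{j^*}^2).
\]
A median of the eigenvalues lies between $e_j$ and $e_{j^*}$ for every $j$. Therefore $\sum_{j\le d'/2}(e_j-e_{j^*})^2\ge\|A_p^\circ\|^2\ge\frac1{16}$. Since $\E\min(g_1^2,g_2^2)^{-1/4}<\infty$, the convexity of $x^{-1/4}$ gives $\E(\|g\|\varrho)^{-1/2}\le C$. Now $\|g\|$ is independent of $\varrho$, and $\E\|g\|^{-1/2}\ge d^{-1/4}$. So $\E\varrho^{-1/2}\le Cd^{1/4}$. As $Y_p\ge d\varrho|\zeta|$, this proves \eqref{neg}.

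\emph{Step 3: conclusion.} Given $T$, the characteristic function of \eqref{cos} is $e^{itW_0}\prod_p\mathcal J(t\delta_pY_p)$, where $\mathcal J(x)=\E e^{ix\cos\vartheta_1}$ is the Bessel function of order zero. It satisfies $|\mathcal J(x)|\le\exp(-c\min(1,x^2))$. By \eqref{neg} and Markov's inequality, $\Pp(Y_p\ge c\mid\mathcal F_{p-1})\ge\frac12$ on $\mathcal G_p$. Hence, on $\mathcal G_p$,
\[
\E\big(|\mathcal J(t\delta_pY_p)|\ \big|\ \mathcal F_{p-1}\big)\le\exp(-c\min(1,t^2\delta_p^2)).
\]
Insert the indicators of the $\mathcal G_p$ and condition successively. This proves \eqref{g1}.

The density $\phi(x)=\pi^{-1}(1-x^2)^{-1/2}1_{\{|x|<1\}}$ of $\cos\vartheta_1$ satisfies $\|\phi-\phi(\cdot-s)\|_{L^1}\le C|s|^{1/2}$. Since $\chi$ is the Fourier transform of a Schwartz function of integral one, it follows that
\[
\|(1-\chi_{S/2})\,\mathcal J(x\,\cdot)\|_A\le C(Sx)^{-1/2}\qquad(x>0).
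\]
Write $1-\chi_S=(1-\chi_S)(1-\chi_{S/2})^P$, and attach one factor $1-\chi_{S/2}$ to each Bessel function. The conditional characteristic function times $1-\chi_S$ then has $A$-norm at most $C^P\prod_p(S\delta_pY_p)^{-1/2}$. This norm is also at most $1+\|\chi\|_A$. Use the first bound on $\bigcap_p\mathcal G_p$, with \eqref{neg} and successive conditioning, and the second bound on the complement. This proves \eqref{g2}.

The statement for $a$ follows by transposing $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{normal}]
For a centered Gaussian quadratic form $Y$ of variance one, let $\mathcal K(Y)=|\E Y^3|+|\E Y^4-3|$, and let $\mathcal D(Y)$ be its total variation distance to $\mathcal N(0,1)$. Both are positive and bounded by absolute constants. A sequence of such forms converges in law to $\mathcal N(0,1)$ if and only if $\mathcal K\to0$ \citep{NuP}. Along any such sequence, $\mathcal D/\mathcal K$ stays between two positive constants \citep[Theorem~1.2]{NoP}. If $\mathcal D/\mathcal K$ tended to $0$ or $\infty$ along some sequence, then $\mathcal D$ or $\mathcal K$ would tend to $0$, contradicting these facts. Hence $c\,\mathcal K\le\mathcal D\le C\,\mathcal K$ with absolute constants.

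Take $k=4$ and $Y=(Q-\E Q)/\sqrt2$. The Taylor coefficients of $h(t)$ at $0$ are the entrywise powers of $2iw$, and the first four have $\rho\le C$. By Lemma~\ref{graph} and the bound on $c_\ell$ in Lemma~\ref{Hr}, the Taylor coefficients of $H_2+H_3+H_4$ up to order four are $O(1/d)$. The first four moments of $Q$ are bounded. By Theorem~\ref{main}(i), they differ from those of $W$ by $O(1/d)$. Consequently
\[
|\mathbb A|+|\Gamma|=\mathcal K(Y)+O(1/d).
\]
The variables $W$ and $Q$ have the same mean, and variances $2+O(1/d)$ and $2$. The two corresponding normal laws are thus within $O(1/d)$ in total variation. Theorem~\ref{main}(ii) with $R=0$ now gives $\mathcal D=\mathcal D(Y)+O(1/d)$, and the corollary follows.
\end{proof}

\end{document}
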